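\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\tilde{\mathbb E}}
\newcommand{\cD}{\mathcal D}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\sn}[1]{\lVert #1\rVert_{\sim}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sos}{\le_{\mathrm{sos}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\poly}{poly}
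\DeclareMathOperator{\Var}{Var}

\title{List-Decodable Subspace Recovery:\\ Near-Optimal Rank Error in Polynomial Time for Any Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In list-decodable subspace recovery, an $\alpha$ fraction of $n$ points in $\R^d$ is sampled from a distribution on an unknown $r$-dimensional subspace $V$, and an adversary chooses the rest. Bakshi and Kothari showed that if the inliers are isotropic on $V$, and their quadratic forms have bounded variance and certifiably hypercontractive eighth moments, then $\poly(d/\alpha)$ time suffices to list $O(1/\alpha)$ matrices, one of them within Frobenius distance $O(1/\alpha)$ of the projector onto $V$.

We remove the isotropy assumption and obtain a nearly optimal error in a stronger metric. With moments of order $2t$ and any fixed $\eps>0$, our algorithm uses $\tilde O(r^{2t}/\alpha)$ samples and $\poly(d/\alpha)$ time. It lists at most $2/\alpha$ subspaces, one of which coincides with $V$ \emph{exactly in all but $O(\alpha^{-1/t-\eps})$ dimensions}. We prove that the exponent $1/t$ is information-theoretically optimal. For linear images of the hypercube, of subgaussian product distributions and of log-concave distributions, the error is an arbitrarily small power of $1/\alpha$. For arbitrary covariance, the best previous bound in $\poly(d/\alpha)$ time was $\tilde O(\alpha^{-8})$ dimensions. We make no anti-concentration assumption. The new ingredient is a filter that sometimes \emph{raises} weights: whenever filtering could harm the inliers, the same pseudo-expectation yields an event that is rare in the data and common among the inliers.
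\end{abstract}

\section{Introduction}

Suppose that a small part of a data set in $\R^d$, an $\alpha$ fraction, was sampled from a distribution that lives on an unknown subspace $V$, and that an adversary supplied everything else. We know nothing about the scale of the distribution, which may vary wildly between directions of $V$. How many dimensions of $V$ can an efficient algorithm find exactly?

The adversary can plant $1/\alpha-1$ equally plausible subspaces, so the algorithm has to return a list. Raghavendra and Yau~\cite{RY20} and Bakshi and Kothari~\cite{BK21} gave the first algorithms. The main theorem of~\cite{BK21} achieves Frobenius error $O(1/\alpha)$ in time polynomial in both $d$ and $1/\alpha$. It needs no anti-concentration, and so covers discrete inliers such as the hypercube. It does assume that the inlier covariance is a projector, and its output need not share any nonzero vector with $V$.

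Later work handles unknown covariances at one of two prices. Ivkov and Kothari~\cite{IK22} recover $V$ exactly, but need certifiable anti-concentration and $d^{\poly(1/\alpha)}$ time. Diakonikolas, Kane, Lee, Pensia and Pittas~\cite{DKLPP23} run in $\poly(d/\alpha)$ time, but their relative Frobenius error is $\tilde O(\alpha^{-4})$.

We show that neither price is needed for a nearly optimal guarantee. Under the moment assumptions of~\cite{BK21} alone, and for every covariance, we recover all but a nearly optimal number of dimensions of $V$ in $\poly(d/\alpha)$ time.

\paragraph{Context.} List-decodable learning goes back to~\cite{BBV08,CSV17}. It contains clustering as a special case, since any one cluster can play the role of the inliers. In that application an unknown covariance is the typical situation, because a single change of coordinates cannot in general make several clusters isotropic at once.

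\subsection{Our Results}

\begin{model}\label{model}
Let $\cD$ be a distribution on $\R^d$ with unknown second moment $\Sigma=\E_{\cD}xx^\top$. Let $V=\range\Sigma$ and $r=\dim V\ge1$. The input $x_1,\dots,x_n$ consists of $\alpha n$ i.i.d.\ samples from $\cD$ (the inliers) and $(1-\alpha)n$ points chosen by an adversary who has seen the inliers, in any order.
\end{model}

The model of~\cite{BK21} is the case where $\cD$ is centered and $\Sigma$ is the orthogonal projector $\Pi_V$. For symmetric $Q$, write $\|Q\|_\Sigma=\|\Sigma^{1/2}Q\Sigma^{1/2}\|_F$. Write $f\sos g$ if $g-f$ is a sum of squares of polynomials in the entries of $Q$.

\begin{definition}[Certifiably bounded quadratics]\label{def:bounded}
Let $C,\kappa\ge1$ and let $t\ge1$ be an integer. We call $\cD$ \emph{$(C,\kappa,t)$-bounded} if
\[
\E_{\cD}\ip{Q,xx^\top-\Sigma}^2\le C\|Q\|_\Sigma^2\quad\text{for all symmetric }Q,
\qquad
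\E_{\cD}\ip{Q,xx^\top-\Sigma}^{2t}\sos\kappa^{2t}\|Q\|_\Sigma^{2t}.
\]
\end{definition}

The first condition is the bounded variance assumption of~\cite{BK21}, stated in their abstract and used in their proof. Together with their $(C,2t)$-certifiable hypercontractivity,
\begin{equation}\label{eq:hyper}
\E_{\cD}\ip{Q,xx^\top-\Sigma}^{2t}\sos(Ct)^{2t}\bigl(\E_{\cD}\ip{Q,xx^\top-\Sigma}^2\bigr)^t,
\end{equation}
it implies the second condition with $\kappa=C^{3/2}t$. Their main theorem assumes \eqref{eq:hyper} with $t=4$.

We measure error by the \emph{rank distance}
\[
\dist(U,V)=\dim U+\dim V-2\dim(U\cap V).
\]
It dominates the squared Frobenius error:
\[
\|\Pi_U-\Pi_V\|_F^2=\dim U+\dim V-2\tr(\Pi_U\Pi_V)\le\dist(U,V).
\]
There is no converse, since an arbitrarily small rotation can make $U\cap V$ trivial. For $\eps\in(0,1]$, put
\begin{equation}\label{eq:kN}
k=O\bigl(\kappa^4(C/\eps)^9\bigr)\cdot\alpha^{-1/t-\eps},\qquad
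N=\Bigl(\frac{2C}{\eps\alpha}\Bigr)^{O(Ct/\eps)},\qquad
n_0=O\Bigl(\frac{Ct(r+1)^{2t}\log(r+1)}{\alpha}\Bigr).
\end{equation}
The implied constants are absolute. Our algorithms are given $\alpha,C,\kappa,t,\eps$, but not $r$.

\begin{theorem}[Main theorem]\label{thm:main}
In Model~\ref{model}, let $\cD$ be $(C,\kappa,t)$-bounded and let $n\ge n_0$. A randomized algorithm running in time $N\cdot\poly(n)\cdot d^{O(t)}$ outputs at most $2/\alpha$ subspaces. With probability at least $0.99$, one of them, $U$, satisfies
\[
\|\Pi_U-\Pi_V\|_F^2\le\dist(U,V)\le k .
\]
\end{theorem}

For constant $C,\kappa,t,\eps$, the running time is a polynomial in $n$, $d$ and $1/\alpha$ whose degree does not depend on $\alpha$. Three choices of parameters are of particular interest.
\begin{itemize}
\item Under the hypotheses of~\cite[Theorem 1.4]{BK21} we may take $t=4$. The Frobenius error falls from $O(1/\alpha)$ to $O(\alpha^{-1/8-\eps})$, and it is confined to $O(\alpha^{-1/4-\eps})$ dimensions. The sample size falls from $(d\log d/\alpha)^{16}$ to $\tilde O(r^8/\alpha)$.
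\item Linear images of Gaussians, of the hypercube, of subgaussian product distributions and of centered log-concave distributions satisfy Definition~\ref{def:bounded} for every $t$ (Section~\ref{sec:dist}). For them, $\dist(U,V)=O_\delta(\alpha^{-\delta})$ in $\poly(d/\alpha)$ time, for every fixed $\delta>0$.
\item For the first three of these families $\kappa=\poly(t)$. Taking $t=1/\eps=\lceil\log(2/\alpha)\rceil$ then gives $\dist(U,V)=\poly\log(2/\alpha)$ in quasi-polynomial time.
\end{itemize}

The exponent $1/t$ cannot be improved, even for isotropic inliers, Frobenius error, long lists and unlimited computation.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $t\ge1$, $\alpha\le1/4$, $n\ge6/\alpha$, $M\ge2$ and $d=M\lfloor\alpha^{-1/t}\rfloor$. For every algorithm that outputs at most $M/2$ matrices, there is an instance of Model~\ref{model} on which, with probability at least $1/3$, every output $\hat\Pi$ has $\|\hat\Pi-\Pi_V\|_F^2\ge\alpha^{-1/t}/4$. In this instance $\cD$ is centered, has $\Sigma=\Pi_V$, and satisfies the variance bound and \eqref{eq:hyper} with constant $C$.
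\end{theorem}

Theorem~\ref{thm:main} is derived from a guarantee for the whole matrix $\Sigma$. Here the list is longer, but its size is still independent of the dimension, and the good candidate contains all of $V$.

\begin{theorem}[Covariance estimation]\label{thm:cov}
Under the assumptions and within the running time of Theorem~\ref{thm:main}, one can output at most $N$ positive semidefinite matrices. With probability at least $0.99$, one of them, $H$, satisfies
\[
V\subseteq\range H\qquad\text{and}\qquad\|H^{\dagger/2}(\Sigma-H)H^{\dagger/2}\|_F^2\le k .
\]
In particular, $\operatorname{rank}H\le r+k$.
\end{theorem}

\begin{corollary}[Exact recovery]\label{cor:exact}
Suppose in addition that every set of at most $k+1$ outliers is linearly independent modulo $V$. Then, in the same time, one can output at most $N$ subspaces that include $V$ itself with probability at least $0.99$.
\end{corollary}

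The extra condition holds almost surely if $d-r\ge k+1$ and the outliers are perturbed by independent continuous noise, however small. For the families above, $\alpha$ may then be any fixed inverse power of the codimension $d-r$.

\paragraph{Discussion and comparison with prior works.}
For isotropic inliers and Frobenius error alone, the rate $\alpha^{-1/(2t)}$ can already be extracted from known tools. One can use~\cite[Lemma 4.3]{BK21} with larger $t$, or apply the list-decodable mean estimator of~\cite{KS17} to the points $xx^\top$. We do not claim that rate as new in that setting. Both routes need a known bound on $\Sigma$, and neither controls the rank distance.

For rank distance, or for arbitrary $\Sigma$, the closest result that we know is~\cite[Theorem 1.2]{DKLPP23}. It is stated for Gaussians and proved from deterministic stability conditions. It gives $O(1/\alpha)$ matrices with relative Frobenius error $O(\alpha^{-4}\log(1/\alpha))$, and hence rank distance $\tilde O(\alpha^{-8})$. We replace the exponent $8$ by $1/t+\eps$. In return, the list in Theorem~\ref{thm:cov} has size $\poly(1/\alpha)$, and the power of $1/\alpha$ in our running time grows with $Ct/\eps$. Choosing $\eps=1/\log(e/\alpha)$ matches Theorem~\ref{thm:lower} up to logarithmic factors for fixed $t$, with $N$ quasi-polynomial in $1/\alpha$. We do not know whether the factor $\alpha^{-\eps}$ can be removed in fully polynomial time for general $t$.

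\subsection{Related Work}

\paragraph{Anti-concentration.} Arbitrarily small error with a dimension-independent list requires some anti-concentration~\cite{KKK19}. The algorithms in that regime~\cite{KKK19,BK21,IK22,BKRTV24} use sum-of-squares certificates of it, and the exponent of $d$ in their running times grows with $1/\alpha$.

\paragraph{Clustering and robust subspace recovery.} The algorithms of~\cite{BDJKKV22,ABBKS24} cluster Gaussian mixtures with unknown covariances, but require the outliers to be rarer than every component. Hardt and Moitra~\cite{HM13} recover $V$ from data in general position when $\alpha>r/d$.

\paragraph{Ideas that we use.} The multi-filter, with overlapping splits and a quadratic potential, is from~\cite{DKS18,DKK20}. Whitening again before each of its steps is from~\cite{DKLPP23}. Reweighting of pseudo-distributions is from~\cite{BKS17}, and~\cite{BKRTV24} reweights by a random sample as a substitute for an unknown covariance. Our bound on the number of weight increases follows the usual multiplicative-weights argument, as in~\cite{Cla95}.

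\section{Technical Overview}

We keep a probability distribution $\pi$ on the data, and work in coordinates in which $\pi$ has second moment $I$. Suppose that every quadratic form with $\|Q\|_F=1$ has central $2t$-th moment at most $R^{2t}$ under $\pi$. By H\"older's inequality, every part of $\pi$ of mass $\alpha$ then has second moment within Frobenius distance $R\alpha^{-1/(2t)}$ of $I$. Each dimension missing from $V$ contributes $1$ to the squared distance. So the span of the support of $\pi$ has at most $R^2\alpha^{-1/t}$ extra dimensions. Our goal is to reach such a $\pi$, with $R\approx\alpha^{-\eps/2}$, while keeping nearly all inliers.

\paragraph{The obstacle.} If the moment bound cannot be certified, a semidefinite program returns a pseudo-expectation over matrices $Q$ under which the data are widely spread. Provided that the inliers are concentrated under it, we can split or filter the data. But their spread is governed by $\|Q\|_\Sigma$, and in the current coordinates we only know that $\Sigma\preceq O(1/\alpha)I$. Using this bound loses a factor $1/\alpha$, however many moments we assume.

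Even if we knew a direction $v$ in which the inliers have unusually large variance, we could not simply keep the points on which $|\ip{v,x}|$ is large. Without anti-concentration, half of the inliers may have $\ip{v,x}=0$. The other half need not span $V$ or satisfy Definition~\ref{def:bounded}.

\paragraph{Raising weights.} Suppose that an event is rare under $\pi$ but contains a constant fraction of the inliers. We multiply the weights of its points by $L\approx\alpha^{-\eps/6}$. This deletes nothing and barely changes the total mass. It multiplies the geometric mean of the inlier weights by $L^{\Omega(1)}$. That mean can never exceed $O(1/\alpha)$, so there can be only $O(1/\eps)$ such steps in the entire execution. We can therefore afford to guess each of them with success probability $\poly(\alpha)$.

\paragraph{Finding the event.} We never try to bound the largest eigenvalue of $\Sigma$. Only $\pE\|Q\|_\Sigma^{2t}$ matters, for the one pseudo-expectation at hand. Contract the tensor $Q^{\otimes t}$ with random inliers, one mode at a time. Its expected squared norm starts at $1$ and ends at $\pE\|Q\|_\Sigma^{2t}$. If the final value is large, some contraction increases the norm by a large factor. That contraction defines a positive semidefinite quadratic form whose average over the inliers is much larger than its average under $\pi$. By the inequalities of Markov and Paley--Zygmund, a level set of this form is the event we need.

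\section{Preliminaries}

For $H\succeq0$, $H^{\dagger/2}$ is the square root of the pseudoinverse, and $\|H\|_2$ is the spectral norm. For a set $G$ of indices, $\E_G$ is the uniform average over $i\in G$. Running times are in the real-number model, with exact linear algebra.

A nonnegative quadratic form is a sum of squares, and so is an average of sums of squares of bounded degree. If $0\sos f\sos g$ and $0\sos f'\sos g'$, then $ff'\sos gg'$. In particular, an inequality between nonnegative quadratic forms can be raised to the power $t$ within $\sos$. The Paley--Zygmund inequality states that $\Pr[f\ge\E f/2]\ge(\E f)^2/(4\E f^2)$ for $f\ge0$.

\subsection{Pseudo-expectations}

A \emph{pseudo-expectation} is a linear functional $\pE$ on forms of degree $2t$ in a symmetric $d\times d$ matrix $Q$ that is nonnegative on squares and has $\pE\|Q\|_F^{2t}=1$. It respects $\sos$. Evaluation at any $Q$ with $\|Q\|_F=1$ is a pseudo-expectation. Given a sum of squares $f$, semidefinite programming finds in time $d^{O(t)}$ a pseudo-expectation for which $\pE f$ is at least half of its maximum.

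\begin{fact}\label{fact:norm}
The function $\sn{Y}=(\pE\ip{Q,Y}^{2t})^{1/(2t)}$ is a seminorm on symmetric matrices.
\end{fact}
\begin{proof}
The function $Y\mapsto\pE\ip{Q,Y}^{2t}$ is nonnegative, even and homogeneous. Its second derivative in the direction $Y'$ is $2t(2t-1)\pE(\ip{Q,Y}^{t-1}\ip{Q,Y'})^2\ge0$, so it is convex. Hence $\sn{\cdot}$ is the gauge of a symmetric convex set.
\end{proof}

For $0\le m\le2t$, let $Q^{\otimes t}[z_1,\dots,z_m]$ be the order-$2t$ tensor $Q^{\otimes t}$ with its first $m$ modes contracted against $z_1,\dots,z_m\in\R^d$. Define
\[
\Phi_m(z_1,\dots,z_m)=\pE\bigl\|Q^{\otimes t}[z_1,\dots,z_m]\bigr\|_F^2 .
\]
This is a positive semidefinite quadratic form in each argument separately. For $m<2t$, let $A(z_1,\dots,z_m)\succeq0$ be the matrix of the form $z\mapsto\Phi_{m+1}(z_1,\dots,z_m,z)$. Directly from the definitions,
\begin{equation}\label{eq:phi}
\Phi_0=1,\qquad\tr A(z_1,\dots,z_m)=\Phi_m(z_1,\dots,z_m),\qquad
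\Phi_{2t}(z_1,\dots,z_{2t})=\pE\prod_{j=1}^t(z_{2j-1}^\top Qz_{2j})^2 .
\end{equation}

\subsection{Good sets}

The analysis uses the inliers only through the following deterministic conditions. Put $B=32C$.

\begin{definition}\label{def:good}
A set $G$ of inlier indices, with $S=\E_Gx_ix_i^\top$, is \emph{good} if
\begin{enumerate}
\item[(G1)] $|G|\ge0.9\alpha n$, $|G|>B$ and $\Sigma/2\preceq S\preceq4\Sigma$;
\item[(G2)] $\E_G(x_i^\top Ax_i)^2\le B\,(\E_Gx_i^\top Ax_i)^2$ for every $A\succeq0$;
\item[(G3)] $\E_G\ip{Q,x_ix_i^\top-\Sigma}^{2t}\sos(4\kappa)^{2t}\|Q\|_S^{2t}$.
\end{enumerate}
\end{definition}

For any matrix $T$, these conditions persist when $x_i,\Sigma,S$ are replaced by $Tx_i,T\Sigma T^\top,TST^\top$. For (G3), substitute $T^\top QT$ for $Q$. The next lemma is proved in Section~\ref{sec:dist}.

\begin{lemma}\label{lem:sample}
If $\cD$ is $(C,\kappa,t)$-bounded and $n\ge n_0$, then a good set exists with probability at least $0.995$.
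\end{lemma}

\section{List-Decodable Covariance Estimation in Fixed Polynomial Time}\label{sec:cov}

This section proves Theorem~\ref{thm:cov}. The algorithm uses the parameters
\begin{gather*}
c=\frac1{4B},\qquad q=\Bigl\lceil\frac{12}{c\eps}\Bigr\rceil,\qquad L=(6/\alpha)^{\eps/6},\qquad K=\lceil qL\rceil,\qquad\gamma=\frac c{4q},\qquad\beta=\frac{\gamma}{\ln(15/\alpha)},\\
\sigma=16\kappa K,\qquad\rho=2\sigma\sqrt{K/\beta},\qquad R=6K\rho/\sqrt\beta .
\end{gather*}
Note that $\rho\ge12\sigma$. Since $\ln(15/\alpha)=O(\alpha^{-\eps/12}/\eps)$,
\begin{equation}\label{eq:R}
R=192\kappa K^{5/2}/\beta=O\bigl(\kappa(C/\eps)^{9/2}\alpha^{-\eps/2}\bigr).
\end{equation}

A \emph{state} is a pair $w\in[0,1]^n$, $u\in[1,\infty)^n$. The vector $w$ records decreases of weight, and $u$ records increases. The \emph{mass} of the state is $Z=\sum_iw_iu_i$. With a state of positive mass we associate
\[
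\pi_i=\frac{w_iu_i}Z,\qquad H=\E_\pi x_ix_i^\top,\qquad y_i=H^{\dagger/2}x_i,\qquad Y_i=y_iy_i^\top,\qquad P=\E_\pi Y_i=\Pi_{\range H}.
\]
Each state is the root of a tree of states, which is grown deterministically as follows.

\begin{mdframed}
\begin{algorithm}[Growing a tree]\label{alg:tree}
Discard every node with $Z<\alpha n/2$. Process each other node as follows.
\begin{enumerate}
\item Find a pseudo-expectation for which $\pE\,\E_\pi\ip{Q,Y_i-P}^{2t}=\E_\pi\sn{Y_i-P}^{2t}$ is at least half of its maximum. If this value is at most $R^{2t}$, the node is an \textbf{output node}. It reports $H$ and has no children.
\item Otherwise, find an index $a$ with $\pi\{i:\sn{Y_i-Y_a}\le\rho\}\ge1/K$, and put $p_i=\sn{Y_i-Y_a}$. If there is no such index, the node is a \textbf{dead end} and has no children.
\item If $\pi\{p_i>(K+1)\rho\}\ge1/K$, \textbf{split}. Choose $\ell\in\{1,\dots,K\}$ with $\pi\{\ell\rho<p_i\le(\ell+1)\rho\}\le1/K$. One child sets $w_i=0$ where $p_i\le\ell\rho$. The other sets $w_i=0$ where $p_i>(\ell+1)\rho$.
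\item Otherwise, \textbf{filter}. The only child has $w_i'=w_i(1-p_i^{2t}/\tau)$, where $\tau=\max_{i:w_i>0}p_i^{2t}$.
\end{enumerate}
The \emph{cost} of an output node is $0$. The cost of a dead end or a split is $Z$. The cost of a filter is the mass that it removes.
\end{algorithm}
\end{mdframed}

In Step 4 we have $\sn{Y_i-P}\le p_i+\sn{Y_a-P}$, and $\sn{Y_a-P}\le\E_\pi p_i$ by convexity. The node is not an output node, so Minkowski's inequality gives
\begin{equation}\label{eq:spread}
\E_\pi p_i^{2t}\ge(R/2)^{2t}.
\end{equation}
In particular $\tau>0$.

\begin{mdframed}
\begin{algorithm}[List-decodable covariance estimation]\label{alg:main}\mbox{}
\begin{description}
\item[Given:] $x_1,\dots,x_n$ and $\alpha,C,\kappa,t,\eps$.
\item[Operation:] Run $(2C/\eps\alpha)^{O(tq)}$ independent trials. A trial starts from $w=u=(1,\dots,1)$ and has up to $q$ phases. Each phase does the following.
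\begin{enumerate}
\item Grow the tree of the current state. If all costs are zero, end the trial.
\item Choose a node with probability proportional to its cost. The remaining steps use the state, coordinates and pseudo-expectation of this node.
\item Draw $m\in\{0,\dots,2t\}$ and $a_1,\dots,a_{2t}\in[n]$, uniformly and independently. Put
\[
E=\begin{cases}\{i:y_i^\top Ay_i>K\tr A\},\text{ where }A=A(y_{a_1},\dots,y_{a_m}),&\text{if }m<2t,\\
\{i:\sn{Y_i-Y_{a_1}}\le4\sigma\},&\text{if }m=2t.\end{cases}
\]
\item If $\pi(E)>1/K$, end the trial. Otherwise \textbf{boost}: multiply $u_i$ by $L$ for all $i\in E$. The result is the new current state.
\end{enumerate}
\item[Output:] All matrices reported by output nodes.
\end{description}
\end{algorithm}
\end{mdframed}

A boost multiplies the mass by at most $1+L/K\le1+1/q$, and no other step increases it. So every state that arises satisfies
\begin{equation}\label{eq:mass}
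Z\le en .
\end{equation}

\subsection{Analysis of Algorithm~\ref{alg:main}}

Fix a good set $G$. The \emph{loss} of a state is $\loss(w)=\E_G(1-w_i)$. By (G1),
\begin{equation}\label{eq:alive}
\loss(w)\le c/2\quad\Longrightarrow\quad Z\ge\sum_{i\in G}w_i\ge\alpha n/2 .
\end{equation}
At a given node, write $\hat\Sigma=H^{\dagger/2}\Sigma H^{\dagger/2}$ and $\hat S=\E_GY_i$. Call a non-output node \emph{safe} if
\[
\text{(S1)}\quad\pE\|Q\|_{\hat S}^{2t}\le(4K)^{2t}
\qquad\text{and}\qquad
\text{(S2)}\quad\pi\{i:\sn{Y_i-\hat\Sigma}\le6\sigma\}\ge1/K,
\]
and \emph{unsafe} otherwise. The algorithm does not need to know which nodes are safe. By (G3), condition (S1) implies
\begin{equation}\label{eq:conc}
\E_G\sn{Y_i-\hat\Sigma}^{2t}\le\sigma^{2t}.
\end{equation}

The analysis rests on four lemmas. The first is the main new step.

\begin{lemma}[Unsafe nodes yield rare events]\label{lem:unsafe}
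Suppose that Algorithm~\ref{alg:main} chooses an unsafe node. With probability at least $(0.9\alpha/B)^{2t}/(8t+4)$, the set $E$ satisfies $\pi(E)\le1/K$ and $|E\cap G|\ge c|G|$.
\end{lemma}

\begin{lemma}[Safe nodes keep the inliers]\label{lem:safe}
A safe node is not a dead end. Moreover, it has a child $(w',u)$, of mass $Z'$, with $\loss(w')-\loss(w)\le\beta(1-Z'/Z)$.
\end{lemma}

\begin{lemma}[Output nodes are accurate]\label{lem:output}
At an output node with $\loss(w)\le c/2$, we have $V\subseteq\range H$ and $\|\hat\Sigma-P\|_F\le33\kappa R(12/\alpha)^{1/(2t)}$.
\end{lemma}

\begin{lemma}[Trees are small]\label{lem:tree}
Every tree has at most $30n/\alpha^2$ processed nodes and at most $30/\alpha^2$ output nodes. Its total cost is at most $200Kn/\alpha^2$.
\end{lemma}

We first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Condition on the event of Lemma~\ref{lem:sample}. Call an output node \emph{good} if its loss is at most $c/2$. Call phase $s\in\{1,\dots,q\}$ of a trial \emph{successful} if it boosts a set $E$ with $|E\cap G|\ge c|G|$, at a node of loss at most $2\gamma s$. Recall that $2\gamma q=c/2$, and that a boost does not change the loss.

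\emph{One phase.} Suppose that phase $s$ starts with loss at most $2\gamma(s-1)$. We claim that either its tree contains a good output node, or the phase is successful with probability at least $\eta=(\eps\alpha/2C)^{O(t)}$.

Walk down from the root. At a safe node, move to the child given by Lemma~\ref{lem:safe}. At an unsafe node, stop if the unsafe nodes visited so far, including this one, have total cost at least $\gamma|G|$. Otherwise move to any child. Stop also at an output node. A dead end is unsafe and costs at least $\alpha n/2\ge\gamma|G|$, so the walk stops there too.

We show by induction that every visited node has loss at most $2\gamma s$. By \eqref{eq:alive}, no visited node is then discarded. Consider the steps that lead to a node. Each of them starts at a mass in $[\alpha n/2,en]$. Use $1-Z'/Z\le\ln(Z/Z')$ for all steps but the last, and $1-Z'/Z\le1$ for the last. This gives
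\[
\sum_{\text{steps}}(1-Z'/Z)\le\ln(2e/\alpha)+1\le\ln(15/\alpha).
\]
So the steps from safe nodes add at most $\beta\ln(15/\alpha)=\gamma$ to the loss. Since $u_i\ge1$, a step from any node adds at most its cost divided by $|G|$. So the steps from unsafe nodes add less than $\gamma$. This completes the induction.

If the walk ends at an output node, that node is good. Otherwise it has visited unsafe nodes of total cost at least $\gamma|G|$, all of loss at most $2\gamma s$. By Lemma~\ref{lem:tree}, one of them is chosen with probability at least $0.9\gamma\alpha^3/(200K)$. Lemma~\ref{lem:unsafe} now proves the claim.

\emph{There cannot be $q$ successful phases.} Suppose that there were, with boosted sets $E_1,\dots,E_q$ and final state $(w,u)$. Then $\loss(w)\le c/2$, so $\sum_{i\in E_s\cap G}w_i\ge(c/2)|G|$ for each $s$. Put $W=\sum_{i\in G}w_i$, so that $\alpha n/2\le W\le|G|$. By Jensen's inequality,
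\[
Z\ge\sum_{i\in G}w_iu_i\ge W\exp\Bigl(\frac1W\sum_{i\in G}w_i\ln u_i\Bigr)\ge\frac{\alpha n}2\,L^{qc/2}\ge3n .
\]
This contradicts \eqref{eq:mass}.

\emph{Conclusion.} Apply the claim phase by phase. After $q-1$ successful phases its second alternative is impossible, so the next tree contains a good output node. Hence a trial finds a good output node with probability at least $\eta^q$, and $\lceil6\eta^{-q}\rceil$ trials find one with probability at least $0.995$.

For the matrix $H$ reported there, Lemma~\ref{lem:output} and \eqref{eq:R} give $V\subseteq\range H$ and $\|\hat\Sigma-P\|_F^2\le k$. The matrix $\hat\Sigma-P=H^{\dagger/2}(\Sigma-H)H^{\dagger/2}$ has the eigenvalue $-1$ with multiplicity $\operatorname{rank}H-r$, so $\operatorname{rank}H\le r+k$. Each node takes time $\poly(n)d^{O(t)}$. As $q=O(C/\eps)$, Lemma~\ref{lem:tree} gives the stated list size and running time.
\end{proof}

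\subsection{Proof of Lemma~\ref{lem:unsafe}}

Suppose first that (S1) fails. Let $\phi_m$ be the expectation of $\Phi_m(y_{a_1},\dots,y_{a_m})$ for independent uniform $a_1,\dots,a_m\in G$. Since $\E_{a,b\in G}(y_a^\top Qy_b)^2=\|Q\|_{\hat S}^2$, \eqref{eq:phi} gives
\[
\phi_0=1,\qquad\phi_{2t}=\pE\|Q\|_{\hat S}^{2t}>(4K)^{2t}.
\]
So there is an $m<2t$ with $\phi_{m+1}>4K\phi_m$. With probability at least $(0.9\alpha)^m/(2t+1)$, the algorithm draws this $m$ and draws $a_1,\dots,a_m$ from $G$. Condition on this event.

Let $A=A(y_{a_1},\dots,y_{a_m})$ and $X=\E_Gy_i^\top Ay_i$. Over the choice of $a_1,\dots,a_m$, we have $\E X=\phi_{m+1}>0$ and $\E\tr A=\phi_m$. Therefore
\begin{equation}\label{eq:first}
\E\bigl[X\cdot\mathbf 1\{X>2K\tr A\}\bigr]\ge\E X-2K\,\E\tr A\ge\tfrac12\E X .
\end{equation}
The variable $X$ is a positive semidefinite quadratic form in each $y_{a_j}$ separately. This remains true after averaging over some of the indices. We may thus apply (G2) to one index at a time:
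\begin{equation}\label{eq:second}
\E X^2\le B\,\E(\E_{a_1}X)^2\le B^2\,\E(\E_{a_1,a_2}X)^2\le\dots\le B^m(\E X)^2 .
\end{equation}
By \eqref{eq:first}, \eqref{eq:second} and Cauchy--Schwarz, $X>2K\tr A$ with probability at least $1/(4B^m)$.

Fix such an $A$. By (G2) and Paley--Zygmund, at least a fraction $1/(4B)=c$ of the indices $i\in G$ satisfy $y_i^\top Ay_i\ge X/2>K\tr A$. So $|E\cap G|\ge c|G|$. Also $\E_\pi y_i^\top Ay_i=\ip{A,P}\le\tr A$, so Markov's inequality gives $\pi(E)\le1/K$.

Suppose next that (S1) holds and (S2) fails. By \eqref{eq:conc}, the set $G'=\{i\in G:\sn{Y_i-\hat\Sigma}\le2\sigma\}$ has at least $3|G|/4$ elements. With probability at least $\frac34\cdot0.9\alpha/(2t+1)$, the algorithm draws $m=2t$ and $a_1\in G'$. Then the triangle inequality gives
\[
G'\subseteq E\subseteq\{i:\sn{Y_i-\hat\Sigma}\le6\sigma\}.
\]
So $|E\cap G|\ge c|G|$ and $\pi(E)<1/K$. In both cases the success probability is at least the one claimed.\qed

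\subsection{Proof of Lemma~\ref{lem:safe}}

Let $J$ be the set in (S2). Any two of its points are at distance at most $12\sigma\le\rho$ in the seminorm. So any $a\in J$ is eligible in Step 2, and the node is not a dead end. Let $a$ now be the index actually chosen, and put $\bar p=\sn{\hat\Sigma-Y_a}$. We have $|p_i-\bar p|\le\sn{Y_i-\hat\Sigma}$, so \eqref{eq:conc} gives
\begin{equation}\label{eq:pconc}
\E_G|p_i-\bar p|^{2t}\le\sigma^{2t}.
\end{equation}

Suppose that the node splits. If $\bar p\ge(\ell+\frac12)\rho$, take the child that deletes $\{p_i\le\ell\rho\}$. Otherwise take the other child. Every deleted point has $|p_i-\bar p|\ge\rho/2$. By \eqref{eq:pconc}, the loss grows by at most $(2\sigma/\rho)^2=\beta/K$. Both children have $1-Z'/Z\ge1/K$, which proves the lemma in this case.

Suppose that the node filters. Then $\pi\{p_i>(K+1)\rho\}<1/K\le\pi(J)$, so some $i\in J$ has $p_i\le(K+1)\rho$. Hence $\bar p\le(K+1)\rho+6\sigma$. By \eqref{eq:pconc},
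\[
(\E_Gp_i^{2t})^{1/(2t)}\le(K+1)\rho+7\sigma\le3K\rho=\sqrt\beta\,R/2 .
\]
Together with \eqref{eq:spread}, this shows that the loss grows by at most
\[
\E_Gp_i^{2t}/\tau\le\beta^t\,\E_\pi p_i^{2t}/\tau\le\beta(1-Z'/Z),
\]
as required.\qed

\subsection{Proofs of Lemmas~\ref{lem:output} and~\ref{lem:tree}}

\begin{proof}[Proof of Lemma~\ref{lem:output}]
Let $\nu$ be the distribution on $G$ proportional to $w$. For every $v\in\R^d$, Cauchy--Schwarz and (G2) give
\[
\E_G(1-w_i)\ip{v,x_i}^2\le\sqrt{Bc/2}\;v^\top Sv\le\tfrac12v^\top Sv .
\]
Thus $\E_\nu x_ix_i^\top\succeq S/2\succeq\Sigma/4$. By \eqref{eq:mass}, \eqref{eq:alive} and $u_i\ge1$, we have $\nu_i\le(6/\alpha)\pi_i$ for all $i$. It follows that $V\subseteq\range H$.

Let $\|Q\|_F=1$. At an output node, $\E_\pi\ip{Q,Y_i-P}^{2t}\le2R^{2t}$. By Jensen's inequality,
\[
\ip{Q,\E_\nu Y_i-P}^{2t}\le\E_\nu\ip{Q,Y_i-P}^{2t}\le(12/\alpha)R^{2t}.
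\]
So $\|\E_\nu Y_i-P\|_F\le R'$, where $R'=R(12/\alpha)^{1/(2t)}\ge1$. Consequently $\|\hat S\|_2\le2\|\E_\nu Y_i\|_2\le4R'$. Finally, $\nu_i\le2/|G|$, so (G3) gives
\[
|\ip{Q,\E_\nu Y_i-\hat\Sigma}|\le2\,\E_G|\ip{Q,Y_i-\hat\Sigma}|\le8\kappa\|Q\|_{\hat S}\le8\kappa\|\hat S\|_2\le32\kappa R'.
\]
The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
At a split, let $g,g'\ge1/K$ be the $\pi$-masses of the two deleted sets. The remaining strip has mass $h=1-g-g'\le1/K$. Then
\[
(1-g)^2+(1-g')^2=1-2gg'+h^2\le1 .
\]
So at every node, the squared masses of the children sum to at most $Z^2$. Processed nodes have mass at least $\alpha n/2$, and the root has mass at most $en$. Hence at most $(2e/\alpha)^2\le30/\alpha^2$ processed nodes have no processed child. These include the output nodes, and the paths to them cover all processed nodes.

Each step shrinks the support of $w$, so such a path has at most $n$ nodes. Every node of the path except the last costs at most $K$ times the mass removed in its step. The last costs at most $en$. So the path costs at most $(K+1)en$, and the tree costs at most $200Kn/\alpha^2$.
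\end{proof}

\section{Rounding to a Short List of Subspaces}

We need to know that a subspace which contains many inliers contains most of $V$.

\begin{lemma}\label{lem:heavy}
If a subspace $U$ contains at least a fraction $\theta$ of a good set $G$, then $r-\dim(U\cap V)\le256\kappa^2\theta^{-1/t}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take as candidates the ranges of the matrices from Theorem~\ref{thm:cov}. With probability at least $0.99$, there are a good set $G$ and a candidate $W\supseteq V$ with $\dim W\le r+k$. Initially all input points are unmarked. As long as some candidate contains at least $\alpha n/2$ unmarked points, output such a candidate of least dimension and mark all of its points. This outputs at most $2/\alpha$ subspaces.

Consider the first moment at which $W$ contains fewer than $\alpha n/2$ unmarked points. Every subspace output so far has dimension at most $\dim W$, because $W$ was eligible when it was chosen. All points of $G$ lie in $W$, so at least $0.4\alpha n$ of them are marked. Hence one of these subspaces, $U$, contains at least $\alpha^2n/5\ge(\alpha/5)|G|$ points of $G$. By Lemma~\ref{lem:heavy},
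\[
\dist(U,V)=(\dim U-r)+2\bigl(r-\dim(U\cap V)\bigr)\le k+512\kappa^2(5/\alpha)^{1/t}.
\]
The last term is absorbed by enlarging the absolute constant in $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
Choose coordinates on $V$ in which $S=I$. Then $\Sigma\succeq I/4$ by (G1). Let $Q$ be the projector onto the orthogonal complement of $U\cap V$ in $V$, and let $s$ be its rank. We have $\|Q\|_S^2=s$ and $\ip{Q,\Sigma}\ge s/4$, while $x^\top Qx=0$ on $U\cap V$. So (G3) gives $\theta(s/4)^{2t}\le(4\kappa)^{2t}s^t$, which rearranges to the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
For each candidate, take the input points that lie in it, delete those that are not in the span of the others, and output the span of the rest. Consider the candidate $W\supseteq V$ with $\dim W\le r+k$. It contains at most $k$ outliers. They are independent modulo $V$, so all of them are deleted. If a point of $G$ were deleted, some linear functional would be nonzero on exactly one point of $G$. Then (G2) would give $|G|\le B$, contrary to (G1). Since $G$ spans $V$, the output for $W$ is $V$.
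\end{proof}

\section{Analytic Properties of the Inlier Distribution}\label{sec:dist}

\subsection{Sampling}

\begin{fact}[Matrix Chernoff bounds~\cite{Tro12}]\label{fact:chernoff}
Let $X$ be a sum of independent positive semidefinite $D\times D$ random matrices, each of spectral norm at most $b$. If $\E X\preceq\mu I$, then $X\preceq2\mu I$ except with probability $De^{-\mu/(3b)}$. If $\E X\succeq\mu I$, then $X\succeq\frac23\mu I$ except with probability $De^{-\mu/(18b)}$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
By linear invariance, assume that $V=\R^r$ and $\Sigma=I$. Definition~\ref{def:bounded} implies that $\cD$ has finite moments of order $4t$. So the polynomials of degree at most $2t$ form a subspace of $L^2(\cD)$, of some dimension $D\le(r+1)^{2t}$. Let $\psi(x)\in\R^D$ list an orthonormal basis of it whose first $r$ members are the coordinates of $x$. Almost surely, every such polynomial agrees with its expansion in this basis at all inliers.

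Let $G$ consist of the inliers with $\|\psi(x_i)\|^2\le32CD$. By Markov's inequality, each inlier is excluded with probability at most $1/(32C)$. For unit $v$ we have $\E\ip{v,x}^4\le1+C\le2C$. By Cauchy--Schwarz, the excluded points therefore contribute at most $1/4$ to $\E\ip{v,x}^2=1$. For $n\ge n_0$, a scalar Chernoff bound and Fact~\ref{fact:chernoff} with $b=32CD$ show that, with probability at least $0.995$,
\[
|G|\ge0.9\alpha n>B,\qquad\sum_{i\in G}x_ix_i^\top\succeq\frac{\alpha n}2I,\qquad\sum_{i\in G}\psi(x_i)\psi(x_i)^\top\preceq2\alpha nI .
\]
Thus $S\succeq I/2$, and
\begin{equation}\label{eq:dom}
\E_Gf(x_i)^2\le4\,\E_{\cD}f(x)^2\qquad\text{for every polynomial $f$ of degree at most }2t .
\end{equation}
Linear $f$ give $S\preceq4I$, which completes (G1). For $A\succeq0$,
\[
\E_G(x_i^\top Ax_i)^2\le4\bigl((\tr A)^2+C\|A\|_F^2\bigr)\le8C(\tr A)^2\le32C\ip{A,S}^2,
\]
which is (G2). Finally, \eqref{eq:dom} says that a quadratic form in the coefficients of $f$ is nonnegative. The coefficients of $f(x)=\ip{Q,xx^\top-I}^t$ are polynomials in $Q$. Using also $\|Q\|_F^2\le4\|Q\|_S^2$, we get
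\[
\E_G\ip{Q,x_ix_i^\top-I}^{2t}\sos4\,\E_{\cD}\ip{Q,xx^\top-I}^{2t}\sos4\kappa^{2t}\|Q\|_F^{2t}\sos(4\kappa)^{2t}\|Q\|_S^{2t}.\qedhere
\]
\end{proof}

\subsection{Distributions with certifiably bounded quadratics}

Like Definition~\ref{def:good}, Definition~\ref{def:bounded} is preserved by all linear maps. The standard Gaussian, the uniform distribution on $\{\pm1\}^d$, and isotropic product distributions with $O(1)$-subgaussian coordinates satisfy it for every $t$, with $C=O(1)$ and $\kappa=O(t)$; see~\cite{KOTZ14} and~\cite[Section 6]{BK21}. The following lemma adapts to quadratic forms an argument that Kothari and Steinhardt~\cite{KS17} gave for linear forms.

\begin{lemma}\label{lem:poincare}
Let $x$ be centered, with identity covariance and finite moments. Suppose that $\Var f(x)\le C_P\E\|\nabla f(x)\|^2$ for all polynomials $f$. Then for every $t$, the law of $x$ is $(4C_P,\kappa,t)$-bounded, with $\kappa$ depending only on $t$ and $C_P$.
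\end{lemma}

\begin{proof}
First, $\Var(x^\top Qx)\le4C_P\E\|Qx\|^2=4C_P\|Q\|_F^2$. Write $\lesssim$ for $\sos$ up to factors that depend on $t$ and $C_P$. For $a+b\le t$, put
\[
f_{a,b}=\ip{Q,xx^\top-I}^a(Qx)^{\otimes b},\qquad M_{a,b}=\E\|f_{a,b}\|_F^2 .
\]
The hypothesis is a quadratic inequality in the coefficients of $f$, so it holds with $\sos$ for each entry of $f_{a,b}$. The gradient of $f_{a,b}$ is the sum of $2af_{a-1,b+1}$ and $b$ copies of $f_{a,b-1}\otimes Q$ with permuted modes. Hence
\[
M_{a,b}\lesssim\|\E f_{a,b}\|_F^2+M_{a-1,b+1}+\|Q\|_F^2M_{a,b-1},
\]
where terms with a negative index are omitted. If $a+b=1$, the first term vanishes. If $a+b\ge2$, write $f_{a,b}=f_{a',b'}\otimes f_{a'',b''}$ with $a'+b'$ and $a''+b''$ both positive. For scalar functions $f,g$ and an independent copy $x'$ of $x$,
\[
\E f^2\,\E g^2-(\E fg)^2=\tfrac12\E\bigl(f(x)g(x')-f(x')g(x)\bigr)^2 .
\]
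Applied entrywise, this gives $\|\E f_{a,b}\|_F^2\sos M_{a',b'}M_{a'',b''}$. Starting from $M_{0,0}=1$, induction on $a+b$ and then on $a$ yields $M_{a,b}\lesssim\|Q\|_F^{2(a+b)}$. Take $(a,b)=(t,0)$.
\end{proof}

By the recent proof of the Kannan--Lov\'asz--Simonovits conjecture~\cite[Theorem 1.1]{BKL26}, every isotropic log-concave distribution has $C_P=O(1)$. So our theorems apply to all centered log-concave distributions, for every $t$. This is our only use of~\cite{BKL26}.

\appendix
\section{Optimality of the Exponent}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h=\lfloor\alpha^{-1/t}\rfloor$, and divide the coordinates into $M$ blocks of size $h$. Let $\mu$ be the law of $x=(s_1g_1,\dots,s_Mg_M)$, where all variables are independent, $g_b\sim\mathcal N(0,I_h)$, and $s_b$ equals $0$ with probability $2\alpha$ and $(1-2\alpha)^{-1/2}$ otherwise. Then $\mu$ is centered and has identity covariance. Let $\Pi_b$ be the projector that erases block $b$, and let $\cD_b$ be the law of $\Pi_bx$. Its covariance is $\Pi_b$, and it is also the law of $x$ given $s_b=0$.

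\emph{The moment assumptions.} By linear invariance it suffices to check them for $\mu$. Write $x=Tg$, where $T$ is diagonal and equals $s_b$ on block $b$. Put $\xi_b=\sqrt h(s_b^2-1)$ and $a_b=\tr(Q_{bb})/\sqrt h$, where $Q_{bb}$ is the $b$-th diagonal block of $Q$. Then $\sum_ba_b^2\le\|Q\|_F^2$, and
\begin{equation}\label{eq:decomp}
\ip{Q,xx^\top-I}=\ip{TQT,gg^\top-I}+\sum_b\xi_ba_b .
\end{equation}
Since $|s_b^2-1|\le1$ and $\E(s_b^2-1)^2\le4\alpha$, we have $\E\xi_b^{2j}\le4\alpha h^j\le4$ for $1\le j\le t$. The variance of \eqref{eq:decomp} is $2\E\|TQT\|_F^2+\sum_ba_b^2\,\E\xi_b^2$. As $1\le\E s_b^2s_{b'}^2\le2$, it lies between $2\|Q\|_F^2$ and $8\|Q\|_F^2$.

We have $\|TQT\|_F\le2\|Q\|_F$. By the Gaussian certificate, the first term of \eqref{eq:decomp} therefore has $2t$-th moment $\sos O(t)^{2t}\|Q\|_F^{2t}$. For the second term, let $\xi'$ be an independent copy of $\xi$. Then
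\[
\E\Bigl(\sum_b\xi_ba_b\Bigr)^{2t}\sos\E\Bigl(\sum_b(\xi_b-\xi_b')a_b\Bigr)^{2t}\sos16^t(2t-1)!!\Bigl(\sum_ba_b^2\Bigr)^t .
\]
The first step is Jensen's inequality. It holds with $\sos$ because $y^{2t}-z^{2t}-2tz^{2t-1}(y-z)$ is a nonnegative binary form, and so is a sum of squares. In the second step only even monomials in $a$ occur. Their coefficients are at most those obtained by replacing $\xi_b-\xi_b'$ with $\mathcal N(0,16)$, since $\E(\xi_b-\xi_b')^{2j}\le16^j$ for $j\le t$. Using $(y+z)^{2t}\sos4^t(y^{2t}+z^{2t})$ and the lower bound on the variance, we obtain \eqref{eq:hyper} with an absolute constant $C$.

\emph{Indistinguishability.} Draw $n$ points independently from $\mu$, and draw $b\in[M]$ uniformly and independently of them. Distinct projectors $\Pi_b$ are at Frobenius distance $\sqrt{2h}$. So any matrix is at squared distance less than $h/2$ from at most one of them. Hence a list of at most $M/2$ matrices computed from the points comes this close to $\Pi_b$ with probability at most $1/2$.

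Condition on the event that at least $\alpha n$ of the points have $s_b=0$. It has probability at least $1-e^{-\alpha n/4}\ge3/4$, so the conditional success probability is at most $2/3$. Given $b$ and this event, the first $\alpha n$ points with $s_b=0$ are i.i.d.\ from $\cD_b$. The input is thus an instance of Model~\ref{model} with $\cD=\cD_b$ and a randomized adversary. For some $b$, with probability at least $1/3$, every output has squared error at least $h/2\ge\alpha^{-1/t}/4$.
\end{proof}

\begin{thebibliography}{BDJKKV22}
\small
\bibitem[ABBKS24]{ABBKS24} P. Anderson, M. Bafna, R.-D. Buhai, P. K. Kothari and D. Steurer. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.
\bibitem[BBV08]{BBV08} M.-F. Balcan, A. Blum and S. Vempala. A discriminative framework for clustering via similarity functions. STOC 2008.
\bibitem[BDJKKV22]{BDJKKV22} A. Bakshi, I. Diakonikolas, H. Jia, D. M. Kane, P. K. Kothari and S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. STOC 2022.
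\bibitem[BK21]{BK21} A. Bakshi and P. K. Kothari. List-decodable subspace recovery: dimension independent error in polynomial time. SODA 2021. arXiv:2002.05139.
\bibitem[BKL26]{BKL26} P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
\bibitem[BKRTV24]{BKRTV24} A. Bakshi, P. K. Kothari, G. Rajendran, M. Tulsiani and A. Vijayaraghavan. Efficient certificates of anti-concentration beyond Gaussians. FOCS 2024. arXiv:2405.15084.
\bibitem[BKS17]{BKS17} B. Barak, P. K. Kothari and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC 2017.
\bibitem[Cla95]{Cla95} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM 42(2), 1995.
\bibitem[CSV17]{CSV17} M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. STOC 2017.
\bibitem[DKK20]{DKK20} I. Diakonikolas, D. M. Kane and D. Kongsgaard. List-decodable mean estimation via iterative multi-filtering. NeurIPS 2020.
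\bibitem[DKLPP23]{DKLPP23} I. Diakonikolas, D. M. Kane, J. C. H. Lee, A. Pensia and T. Pittas. A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm. NeurIPS 2023. arXiv:2305.00966.
\bibitem[DKS18]{DKS18} I. Diakonikolas, D. M. Kane and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC 2018. arXiv:1711.07211.
\bibitem[HM13]{HM13} M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. COLT 2013.
\bibitem[IK22]{IK22} M. Ivkov and P. K. Kothari. List-decodable covariance estimation. STOC 2022. arXiv:2206.10942.
\bibitem[KKK19]{KKK19} S. Karmalkar, A. R. Klivans and P. K. Kothari. List-decodable linear regression. NeurIPS 2019. arXiv:1905.05679.
\bibitem[KOTZ14]{KOTZ14} M. Kauers, R. O'Donnell, L.-Y. Tan and Y. Zhou. Hypercontractive inequalities via SOS, and the Frankl--R\"odl graph. SODA 2014.
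\bibitem[KS17]{KS17} P. K. Kothari and J. Steinhardt. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465.
\bibitem[RY20]{RY20} P. Raghavendra and M. Yau. List decodable subspace recovery. COLT 2020. arXiv:2002.03004.
\bibitem[Tro12]{Tro12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12(4), 2012.
\end{thebibliography}

\end{document}
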